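# Minimax Rates for Nonparametric Smoothing with Limited Restarts in Continuous-Time Reinforcement Learning with Noisy Data

Claude

*Autonomous unpublished manuscript*

**Abstract:** The trajectory of an ordinary differential equation can be recovered from a noisy simulator, governed by a stochastic differential equation, by restarting the simulator many times and smoothing its output. Jiang, Hu, Wang and Wu obtained mean square error $O(1/m)$ in this way when $mh\to0$, where $m$ is the total simulated time and $h$ is the length of an episode. We determine the minimax risk, up to constants, as a function of $m$ and the number of episodes, over all adaptive procedures that may restart at arbitrary states. The unknown drift is Lipschitz and Hölder smooth of known order $s\ge1$. The unknown diffusion coefficient is bounded, Lipschitz and possibly degenerate, and is assumed constant when the state is scalar. For $h\le1$, the minimax risk is $O(1/m)$ if and only if $mh^s=O(1)$. Beyond this threshold, the rate depends on the structure of the noise. For $s=1$, accuracy $\varepsilon$ takes order $\varepsilon^{-3}$, $\varepsilon^{-10/3}$, $\varepsilon^{-7/2}$, $\varepsilon^{-4}/\log(1/\varepsilon)$ or $\varepsilon^{-4}$ episodes, with $\varepsilon^{-10/3}$ for systems of pendulum form. One new smoothing procedure attains all of these rates. They also hold for evaluating a fixed policy when the discount rate exceeds the bound defining the coefficient class.

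*Key words and phrases:* Degenerate diffusion, minimax lower bound, nonparametric smoothing, occupation time, ordinary differential equation, reinforcement learning, restart, value function.

## 1. Introduction

Many reinforcement learning (RL) tasks concern physical systems that evolve in continuous time. Temporal-difference methods are available both for ordinary differential equations (ODEs) (Doya, 2000) and for stochastic differential equations (SDEs) (Jia and Zhou, 2022). Jiang, Hu, Wang and Wu, hereafter JHWW, introduced a mixed problem in which the target is an ODE but the data come from an SDE with the same drift. They recover the noise-free trajectory by running a short noisy episode, shrinking its increment, and restarting the simulator from the smoothed state.

This method spends two resources, simulated time and restarts. Accuracy $\varepsilon$ takes time of order $\varepsilon^{-2}$, as in a parametric problem. However, the bandwidth condition of JHWW then calls for more than $\varepsilon^{-4}$ restarts. Placing a system in a prescribed state is often much harder than letting it run, so we ask how many of these restarts are needed.

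We find the minimax risk for every pair of budgets. Table 1 shows one consequence, for a state of dimension $d$ driven by $q$ Brownian motions. The recursion of JHWW, with a small bandwidth, needs at least order $\varepsilon^{-4}$ episodes in every row.

**Table 1:** Order of the number of episodes necessary and sufficient for root mean square error $\varepsilon$, for Lipschitz drifts and unrestricted simulated time.

| Noise | Episodes |
|---|---|
| $q\ge3$ | $\varepsilon^{-4}$ |
| $q=2$ | $\varepsilon^{-4}/\log(1/\varepsilon)$ |
| $q=1<d$, state-dependent diffusion coefficient | $\varepsilon^{-7/2}$ |
| $q=1<d$, constant diffusion coefficient | $\varepsilon^{-10/3}$ |
| $q=d=1$, constant diffusion coefficient | $\varepsilon^{-3}$ |

The closest statistical work estimates an integral curve from noisy evaluations of a vector field. Koltchinskii, Sakhanenko and Cai (2007) treat random locations. Chang, Hu and Mostajeran (2026) attain the parametric rate by spreading chosen locations around a pilot curve. In our problem only the first location of an episode is chosen, and the noise then carries the system away from the curve. Schötz and Siebel (2024) give lower bounds for estimating an ODE from many short or few long solutions with measurement errors. Comte and Genon-Catalot (2020) and Zhao, Liu and Hoffmann (2025) estimate a drift from independent diffusion paths under a passive design. Mhammedi, Foster and Rakhlin (2024) study the power of resets in discrete-time RL. To our knowledge, the trade-off studied here has not been determined before.

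Two ingredients have clear precedents. The short-time occupation scales behind our exponents also govern the variance of invariant density estimators; see Dalalyan and Reiß (2007) for elliptic diffusions, and Delattre, Gloter and Yoshida (2020) for the fractional exponents of kinetic diffusions. Our weights follow the minimax linear principle of Sacks and Ylvisaker (1978) and Donoho (1994). Here the principle is applied to overlapping episodes whose starting points depend on the estimate itself.

Section 2 reviews the JHWW recursion, and Section 3 gives the lower bounds. Section 4 constructs a procedure that attains them. Section 5 treats the pendulum, and Section 6 concludes. Complete proofs follow in the Supplementary Materials.

## 2. Brief review of smoothing-based RL

### 2.1 Deterministic and stochastic models

Fix a policy $\pi$, and abbreviate the drift $b(x,\pi(x))$, diffusion coefficient $\sigma(x,\pi(x))$ and reward $r(x,\pi(x))$ to $b(x)$, $\sigma(x)$ and $r(x)$. The target is the solution in $\mathbb R^d$ of
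$$\dot x_t=b(x_t),\qquad x_0=0,\tag{2.1}$$
and its value $V=\int_0^\infty e^{-\beta t}r(x_t)\,dt$. The simulator generates exact solutions of the Itô equation
$$dX_t=b(X_t)\,dt+\sigma(X_t)\,dW_t,\tag{2.2}$$
where $W$ is a $q$-dimensional Brownian motion and $1\le q\le d$. We estimate the trajectory on $[0,1]$.

### 2.2 The smoothing recursion and its cost

Take integers $1\le m\le N$ and put $h=m/N$. With the constant kernel and exact simulation, recursion (4.9) of JHWW is
$$\tilde x_{k+1}=\tilde x_k+\frac1m\big(X^k_h-\tilde x_k\big),\qquad \tilde x_0=0,\tag{2.3}$$
where $X^k$ is a fresh episode started at $\tilde x_k$. JHWW freeze the action during an episode. This makes no difference in our lower bounds, whose coefficients do not depend on the action.

For a constant drift $b$, each update has mean $b/N$. We therefore attach $\tilde x_k$ to time $k/N$, although JHWW label it $km/N$. Covering $[0,1]$ takes $N$ episodes and total time $Nh=m$. Their Theorem 3 gives mean square error $O(1/m)$ when $m\to\infty$ and $mh\to0$. The latter condition means $N/m^2\to\infty$.

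## 3. Lower bounds under limited restarts

### 3.1 A framework with two budgets

For positive integers $m$ and $N$, an *$(m,N)$-procedure* runs at most $N$ episodes, one after another, and may use independent randomization. It chooses each initial state in $\mathbb R^d$ from the earlier data. It then observes a fresh solution of (2.2) continuously, and ends the episode at a stopping time. The durations must sum to at most $m$.

Fix $s\ge1$ and $L\ge2$, and put $\ell=\lceil s\rceil-1$. For a real function $g$, let $[g]_s$ be the smallest $A$ such that, for all $x,x'$ and all $|\alpha|=\ell$,
$$|g(x)-g(x')|\le A|x-x'|,\qquad |\partial^\alpha g(x)-\partial^\alpha g(x')|\le A|x-x'|^{s-\ell}.$$
For a vector field, put $[b]_s=\sup_{|v|=1}[v^\top b]_s$.

**Assumptions**

(B1) $[b]_s\le L$ and $|b(0)|\le L$.

(B2) The $d\times q$ matrix $\sigma$ is bounded by $L$ and is $L$-Lipschitz, in operator norm.

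We consider three classes $\mathcal M_\nu$ of pairs $(b,\sigma)$ satisfying (B1)–(B2):

- $\mathcal M_1$: $d\ge2$, with no further restriction.
- $\mathcal M_{2/3}$: $d\ge2$ and $\sigma$ is constant.
- $\mathcal M_0$: $d=1$ and $\sigma$ is constant.

The minimax risk is
$$\mathcal R(m,N)=\inf\ \sup_{(b,\sigma)\in\mathcal M_\nu}\mathbb E\sup_{0\le t\le1}|\hat x(t)-x_t|^2,$$
where the infimum is over $(m,N)$-procedures. Positive constants $c,C$, and those implicit in $\asymp$, depend only on $(d,s,L)$. In statements about $V$ they may also depend on $\beta$.

### 3.2 The benchmark rate

For $m\le N$, $h=m/N$ and $0<\rho\le1$, define
$$f_\rho(u)=\min\{1,\rho/\sqrt u\}^q,\qquad G(\rho,h)=\int_0^{h\wedge\rho^\nu}f_\rho(u)\,du.$$
The function $G$ measures how long an episode of length $h$ can be expected to stay within distance $\rho$ of the noise-free trajectory. Define $\rho_*=\rho_*(m,N)$ by
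$$\rho_*^{2s}\,N\,G(\rho_*,h)=1.\tag{3.1}$$
For $m>N$, put $\rho_*(m,N)=\rho_*(N,N)$.

**Lemma 1.** *Let $1\le m\le N$. Equation (3.1) has a unique solution in $(0,1]$. It satisfies $\rho_*^{2s}\ge1/m$ and*
$$\rho_*^{2s}\asymp\frac1m+\begin{cases}(mN)^{-s/(2s+1)}+N^{-2s/(2s+1+\nu/2)},&q=1,\\[2pt] \big\{N\log(2+mN^{-s/(s+1)})\big\}^{-s/(s+1)},&q=2,\\[2pt] N^{-s/(s+1)},&q\ge3.\end{cases}\tag{3.2}$$
*If $1\le m'\le N'$, $m'\ge\lambda m$ and $N'\ge\lambda N$ with $0<\lambda\le1$, then*
$$\rho_*(m',N')^{2s}\le\lambda^{-1}\rho_*(m,N)^{2s}.\tag{3.3}$$

### 3.3 Lower bounds

The first theorem applies to every procedure.

**Theorem 1.** *For each class $\mathcal M_\nu$ and all $m,N\ge1$, we have $\mathcal R(m,N)\ge c\rho_*^{2s}$. For every $\beta>0$, the same lower bound holds for the mean square error in estimating $V$, when $r(x)$ is the hyperbolic tangent of the first coordinate of $x$.*

**Remark 1.** The proof uses two infinitely differentiable drifts and a known $\sigma$. Neither the coefficients nor the reward depend on the action. The bound therefore persists if the learner chooses actions freely, and it applies to the optimal value as well. It is also not confined to slow trajectories: for $d\ge4$, a unit drift can be added to the last coordinate without changing the proof.

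The next theorem shows that (2.3) gains nothing from having few sources of noise.

**Theorem 2.** *Let $h=m/N\le1/10$. In each class $\mathcal M_\nu$, recursion (2.3) satisfies*
$$\sup_{\mathcal M_\nu}\mathbb E|\tilde x_N-x_1|^2\ge c\max\{m^{-1},h^s\}\ge cN^{-s/(s+1)}.$$

**Remark 2.** Recursion (2.3) gives the same weight to all parts of an episode, however far the state has wandered. When $q\le2$, an episode returns near the target often enough for those returns to matter. The procedure below selects them.

## 4. An approach based on smoothing across episodes

### 4.1 Smoothing weights

Let $J$ be the dimension of the space of polynomials on $\mathbb R^d$ of degree at most $\ell$. Choose $\xi_1,\dots,\xi_J$ in the ball of radius $1/2$ so that interpolation by these polynomials is uniquely solvable. By continuity of the interpolation matrix, there are $\delta\in(0,1/2)$ and $\Lambda\ge1$ with the following property. The closed balls $B(\xi_j,\delta)$ are disjoint, and any points $\zeta_j\in B(\xi_j,\delta)$ admit coefficients $\lambda_j$ with
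$$\sum_j\lambda_jP(\zeta_j)=P(0)\quad\text{whenever }\deg P\le\ell,\qquad \sum_j|\lambda_j|\le\Lambda.\tag{4.1}$$

Given points $\mathbf y=(y_i)$ and a target $z$, define
$$D(\mathbf y,z)^2=\min_w\Big\{\sup_{[g]_s\le1}\Big|\sum_iw_ig(y_i)-g(z)\Big|^2+\sum_iw_i^2\Big\},\tag{4.2}$$
where the minimum is subject to $\sum_iw_i=1$ and $\sum_i|w_i|\le\Lambda$. The objective is jointly continuous and strictly convex in $w$. Hence the minimizer is unique and continuous in $(\mathbf y,z)$. For $s=1$ we can take $\Lambda=1$, and the supremum is simply $(\sum_iw_i|y_i-z|)^2$.

Every test function in (4.2) is $1$-Lipschitz, so
$$|D(\mathbf y,z)-D(\mathbf y',z')|\le\Lambda\max_i|y_i-y_i'|+|z-z'|.\tag{4.3}$$
This inequality will control the feedback from the estimate to the design.

### 4.2 The procedure

Let $m\le N$, and put
$$\rho=\rho_*(m,N),\qquad \Delta=1/N,\qquad t_k=k\Delta,\qquad n=\min\{m,\lceil N\rho^\nu\rceil\}.$$
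We index all episodes by the clock of the ODE, so that $n$ of them overlap at any clock time. Write $i^+=\max(i,0)$ and $I_k=\{k-n+1,\dots,k\}$. Let the $U_i$ be independent and uniform on the unit ball.

**Table 2:** Pseudo code for smoothing across episodes.

| | |
|---|---|
| Input | The initial state $\hat x_0=x_0$. Set $k=0$. |
| Step 1 | Start each episode $i\in I_k$ not yet started from $X^i_{t_k}=\hat x_k+\rho U_i$. Run it until clock time $t_{\min(i+n,N)}$ and store its values on the grid. |
| Step 2 | Compute the weights $w_{k,i}$ from (4.2), with $\mathbf y=(X^i_{t_k})_{i\in I_k}$ and $z=\hat x_k$. |
| Step 3 | Set $\hat x_{k+1}=\hat x_k+\sum_{i\in I_k}w_{k,i}(X^i_{t_{k+1}}-X^i_{t_k})$. Increase $k$ by one, and return to Step 1 if $k<N$. |
| Output | $\hat x(t)=\hat x_{\lfloor Nt\rfloor}$ for $0\le t\le1$. |

Episode $i$ starts at clock time $t_{i^+}$. Its initial state depends only on earlier episodes, so a single simulator suffices. The procedure uses $N+n-1\le2N-1$ episodes and total time $n\le m$. It requires no knowledge of $b$ or $\sigma$ beyond their class.

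### 4.3 Minimax theory

**Theorem 3.** *The following statements hold for each class $\mathcal M_\nu$.*

*(i) For $m\le N$ and any initial state $x_0$ in (2.1), the procedure in Table 2 satisfies*
$$\mathbb E\sup_{0\le t\le1}|\hat x(t)-x_t|^2\le C(1+|b(x_0)|)^2\rho_*^{2s}.$$

*(ii) For all $m,N\ge1$, we have $\mathcal R(m,N)\asymp\rho_*^{2s}$. Thus the minimax risk is given by (3.2), with $m$ replaced by $m\wedge N$.*

*(iii) Along any sequence with $h=m/N\le1$, we have $\mathcal R(m,N)=O(1/m)$ if and only if $mh^s=O(1)$.*

**Remark 3.** For $s=1$, the theorem shows how far the trajectory bound of JHWW can be improved uniformly over Lipschitz drifts. The rate $1/m$ cannot be improved. The condition $mh\to0$ can be relaxed to $mh=O(1)$, and no procedure permits a further relaxation. Taking $m=N$ in (3.2) gives Table 1.

The same rate governs policy evaluation over an infinite horizon.

**Theorem 4.** *Suppose that $\beta>L$ and that the reward $r$ is known, bounded by $1$ and $1$-Lipschitz. For each class $\mathcal M_\nu$ and all $m,N\ge1$, some $(m,N)$-procedure satisfies*
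$$\sup_{\mathcal M_\nu}\mathbb E(\hat V-V)^2\le C\rho_*^{2s}.$$

**Remark 4.** By Theorem 1, this rate is optimal over the stated class of rewards.

## 5. The pendulum task

The example of JHWW has the form
$$d\theta_t=\omega_t\,dt,\qquad d\omega_t=F(\theta_t,\omega_t)\,dt+\sigma\,dW_t.\tag{5.1}$$
Take $\sigma=1$, lift the angle to the real line, and regard $F$ as an unknown function subject to (B1) with $s=1$.

These systems belong to $\mathcal M_{2/3}$ with $d=2$ and $q=1$. The examples proving Theorems 1 and 2 for that class all have the form (5.1). The minimax risk over (5.1) is therefore of order
$$\frac1m+\frac1{(mN)^{1/3}}+\frac1{N^{3/5}}\asymp\begin{cases}m^{-1},&m\le N^{1/2},\\ (mN)^{-1/3},&N^{1/2}\le m\le N^{4/5},\\ N^{-3/5},&m\ge N^{4/5}.\end{cases}$$
The theory of JHWW lies in the first regime. In the second, additional time substitutes for restarts. In the third, additional time no longer improves the rate.

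In particular, accuracy $\varepsilon$ is attained with order $\varepsilon^{-10/3}$ episodes and total time of order $\varepsilon^{-8/3}$. No procedure can use a smaller order of episodes.

## 6. Concluding remarks

For Lipschitz drifts, the bandwidth condition of JHWW marks an information-theoretic threshold. Below the corresponding number of restarts, the best accuracy depends on how often the noisy system returns to the noise-free trajectory. Smoothing across overlapping episodes uses those returns at the optimal rate.

We have not determined the rate for scalar systems with state-dependent noise, or for evaluation with $\beta\le L$. Our upper bounds concern a fixed policy, and do not include the cost of searching over policies.

## Supplementary Materials

Throughout, $\|\cdot\|_p$ denotes the $L^p$ norm of a random variable.

### S1. Proof of Lemma 1

Write
$$I(\rho)=NG(\rho,h)=\int_0^mf_\rho(v/N)\mathbf 1\{v/N\le\rho^\nu\}\,dv.$$
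This function is positive and continuous in $\rho$, and nondecreasing in each of $\rho,m,N$. It is homogeneous of degree one in $(m,N)$, and $I(\rho)\le I(1)=m$. Existence, uniqueness and $\rho_*^{2s}\ge1/m$ follow.

For (3.3), we may assume that $\rho'=\rho_*(m',N')\ge\rho_*$. Monotonicity and homogeneity then give $(\rho')^{-2s}\ge\lambda I(\rho_*)=\lambda\rho_*^{-2s}$.

Since $\rho^\nu\ge\rho\ge\rho^2$, integration gives
$$G(\rho,h)\asymp\begin{cases}\min\{h,\rho\sqrt h,\rho^{1+\nu/2}\},&q=1,\\ \rho^2\log(1+h/\rho^2),&q=2,\\ \min\{h,\rho^2\},&q\ge3.\end{cases}\tag{S.1}$$
For $q=2$, truncation at $\rho^\nu$ loses at most a factor of two, because
$$\int_0^\rho f_\rho=\rho^2\{1+\log(1/\rho)\},\qquad \int_0^1f_\rho=\rho^2\{1+2\log(1/\rho)\}.$$
For $q\ne2$, substituting (S.1) in (3.1) gives (3.2).

For $q=2$, put $\Phi(\rho)=N\rho^{2s+2}\log(1+h/\rho^2)$. Since $\Phi(\rho)/\rho^{2s}$ is increasing, any $\rho$ with $\Phi(\rho)\asymp1$ satisfies $\rho\asymp\rho_*$. Let $a=mN^{-s/(s+1)}$.

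- If $a\le1$, take $\rho^{2s}=1/m$. Then $h/\rho^2=a^{(s+1)/s}\le1$.
- If $a>1$, take $\rho^{2s+2}=1/\{N\log(2+a)\}$. Then $h/\rho^2=a\{\log(2+a)\}^{1/(s+1)}$.

In both cases $\Phi(\rho)\asymp1$, and $\rho^{2s}$ has the order of the right side of (3.2). ∎

### S2. Proof of Theorem 1

Put $\rho=\rho_*(m,N)$ and write $x=(y,z,\dots)$.

**Step 1: reference models.** Choose $(b_0,\sigma)$ and a block $\bar x$ of coordinates as follows.

(a) If $q\ge2$ or $d=1$, let $\bar x$ consist of the first $k=\min(q,3)$ coordinates. Take $b_0(x)=(\bar x,0)$, and let $\sigma$ consist of the first $q$ columns of the identity matrix.

(b) If $q=1$ and $\nu=2/3$, let $\bar x=(y,z)$, $b_0(x)=(0,y,0,\dots,0)$ and $\sigma=(1,0,\dots,0)^\top$.

(c) If $q=1$ and $\nu=1$, let $\bar x=(y,z)$, $b_0=0$ and $\sigma(x)=(1,\tanh y,0,\dots,0)^\top$.

For the reference diffusion, put
$$A=\{x:|\bar x|\le\rho\},\qquad \Gamma(t)=\sup_x\mathbb E_x\int_0^t\mathbf 1_A(X_u)\,du.$$
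We claim that
$$\Gamma(h)\le CG(\rho,h)\quad(0<h\le1),\qquad \Gamma(\infty)\le CG(\rho,1).\tag{S.2}$$

In case (a), the coordinates of $\bar X_u$ are independent Gaussians with variance $(e^{2u}-1)/2\ge u$. Hence $\mathbb P_x(X_u\in A)\le\min(1,\rho/\sqrt u)^k$, and this probability is at most $C\rho^ke^{-u}$ for $u\ge1$. Integration and (S.1) prove (S.2).

In cases (b) and (c), the first coordinate is a Brownian motion. Thus $\Gamma(h)\le G(\rho,h)$ for $h\le\rho^\nu$. For $h\ge\rho^\nu$ we have $G(\rho,h)\ge\rho^{1+\nu/2}$. It therefore suffices to show that $\Gamma(\infty)\le C\rho^{1+\nu/2}$.

In case (b), $\bar X_u$ is Gaussian with covariance determinant $u^4/12$. Bounding its density gives $\mathbb P_x(X_u\in A)\le\sqrt3\rho^2/u^2$. Hence
$$\Gamma(\infty)\le\int_0^{\rho^{2/3}}\frac{\rho}{\sqrt u}\,du+\int_{\rho^{2/3}}^\infty\frac{\sqrt3\rho^2}{u^2}\,du\le4\rho^{4/3}.$$

In case (c), put $Q_t=\log\cosh y_t-z_t$ along the diffusion. Itô's formula gives $dQ_t=\frac12\operatorname{sech}^2(y_t)\,dt$. Thus $Q$ increases at rate at most $1/2$, and $|Q|\le2\rho$ on $A$.

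Let $T_1$ be the first time in $A$, and let $T_{j+1}$ be the first time in $A$ at or after $T_j+\rho$. The intervals $[T_j,T_j+\rho]$ with $T_j<\infty$ cover all visits to $A$. The total increase of $Q$ over these intervals is at most $4\rho+\rho/2$.

Since $|y_{T_j}|\le1$ and $\rho\le1$, the strong Markov property shows that each interval has conditional expected increase at least $c\rho$. Therefore $\sum_j\mathbb P_x(T_j<\infty)\le C$. The conditional expected time in $A$ during each interval is at most $\int_0^\rho\rho u^{-1/2}du=2\rho^{3/2}$. This completes the proof of (S.2).

**Step 2: occupation under an adaptive procedure.** Run any $(m,N)$-procedure on the reference model, and let $\mathcal O$ be the total time spent in $A$.

Suppose that $m\le N$. Cut each episode into consecutive pieces of length $h$, the last possibly shorter. At most $N+m/h=2N$ pieces are begun. Whether a piece is begun is known at its starting time, and its conditional expected contribution to $\mathcal O$ is at most $\Gamma(h)$. Hence $\mathbb E_0\mathcal O\le2N\Gamma(h)$.

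If $m>N$, use $\mathbb E_0\mathcal O\le N\Gamma(\infty)$ instead. In both cases, (S.2) and (3.1) give
$$\mathbb E_0\mathcal O\le C\rho^{-2s}.\tag{S.3}$$

**Step 3: two alternatives.** Fix a smooth function $\varphi$ with values in $[0,1]$, equal to $1$ on the ball of radius $1/2$ and to $0$ outside the unit ball. Let $\sigma_1$ be the first column of $\sigma$. For a small constant $\kappa\le1/5$, put
$$\psi(x)=\kappa\rho^s\varphi(\bar x/\rho),\qquad b_\pm=b_0\pm\psi\sigma_1.$$
The derivatives of $\psi\sigma_1$ of order $j\le\ell+1$ are bounded by $C\kappa\rho^{s-j}$. Also $\min(\rho^{s-\ell},\rho^{s-\ell-1}t)\le t^{s-\ell}$ for $t\ge0$. Thus $[\psi\sigma_1]_s\le C\kappa$. Since $[b_0]_s\le1$, both pairs $(b_\pm,\sigma)$ belong to $\mathcal M_\nu$ when $\kappa$ is small.

The ODE solutions satisfy $|d\bar x^\pm_t/dt|\le|\bar x^\pm_t|+\sqrt2\kappa\rho^s$. Hence $|\bar x_t^\pm|\le\sqrt2(e-1)\kappa\rho^s\le\rho/2$ on $[0,1]$. In all three cases, it follows that
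$$\pm y_t^\pm\ge\int_0^t\psi(x^\pm_u)\,du\ge\kappa\rho^s\min(t,1),\qquad t\ge0.$$
Consequently $|x_1^+-x_1^-|\ge2\kappa\rho^s$. For the reward $\tanh y$, we also have $V^+-V^-\ge c\rho^s$.

**Step 4: testing.** Place the episodes end to end, driven by one Brownian motion $W$ under the reference law $\mathbb P_0$. Let $\tau\le m$ be their total duration, and define
$$\frac{d\mathbb P_\pm}{d\mathbb P_0}=\exp\Big\{\pm\int_0^\tau\psi(X_t)\,dW_t^{(1)}-\frac12\int_0^\tau\psi(X_t)^2\,dt\Big\}.$$
The integrand is bounded. By Girsanov's theorem and pathwise uniqueness, the data under $\mathbb P_\pm$ have the law generated by the procedure under $(b_\pm,\sigma)$. By (S.3),
$$\mathrm{KL}(\mathbb P_0,\mathbb P_\pm)\le\tfrac12\kappa^2\rho^{2s}\,\mathbb E_0\mathcal O\le C\kappa^2.$$
For small $\kappa$, Pinsker's inequality gives $\mathrm{TV}(\mathbb P_+,\mathbb P_-)\le1/2$.

Under this bound, any estimator of two targets at distance at least $2a$ has mean square error at least $a^2/4$ under one of the laws. This is Le Cam's two-point argument (Tsybakov, 2009, Chapter 2). Step 3 now proves both assertions. ∎

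### S3. Proof of Theorem 2

Take $\sigma$ as in case (a) above and $b(x)=(F(y),y,0,\dots,0)$, or $b=F$ if $d=1$. When $F(0)=0$, the target is $x_t\equiv0$.

For $F=0$, the first coordinate of $\tilde x_N$ has variance $Nh/m^2=1/m$.

Next take $F(y)=\frac12h^{s/2}\{1-\cos(y/\sqrt h)\}$. Then $[F]_s\le1$ and $0\le F\le\sqrt h$. In an episode started at any $y_0$, we have $|y_t-y_0-W_t^{(1)}|\le h^{3/2}$ for $t\le h$. Hence $\mathbb E\cos(y_t/\sqrt h)\le e^{-t/(2h)}+h$, and
$$\mathbb E(y_h-y_0)\ge\tfrac12h^{1+s/2}(2e^{-1/2}-1-h)\ge h^{1+s/2}/20.$$
Summing (2.3) shows that the first coordinate of $\tilde x_N$ has mean at least $h^{s/2}/20$. Finally, $\max\{m^{-1},(m/N)^s\}\ge N^{-s/(s+1)}$. ∎

### S4. Proof of Theorem 3

Put $S=1+|b(x_0)|$. Gronwall's inequality gives $|b(x_t)|\le e^{Lt}|b(x_0)|\le CS$ on $[0,1]$.

Realize the episodes with independent Brownian motions $W^i$ on the clock interval $[0,1]$. Let $\mathcal F_t$ be generated by all the $U_i$ and by all the $W^i$ up to time $t$. Then $\hat x_k$ and $w_{k,i}$ are $\mathcal F_{t_k}$-measurable.

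Define the *ideal episode* $Y^i$ as the solution driven by $W^i$ and started at time $t_{i^+}$ from $x_{t_{i^+}}+\rho U_i$. Unlike the actual episodes, the ideal episodes are independent. We first show that they form a good design, and then transfer this property by (4.3).

**Lemma 2.** *There is a constant $c_0\in(0,1]$ such that an ideal episode $Y$ of age $u\le c_0\rho^\nu/S$ at clock time $t$ satisfies*
$$\mathbb P\{|Y_t-x_t-\rho\xi_j|\le\delta\rho\}\ge cf_\rho(u),\qquad j=1,\dots,J,$$
*where $f_\rho(0)=1$.*

*Proof.* Move the time origin to the start of the episode. Condition on a value of $U$ with $|U-\xi_j|\le\delta/3$; this event has probability $(\delta/3)^d$. It suffices to show that
$$\mathbb P\{|Y_u-x_u-\rho U|\le2\delta\rho/3\mid U\}\ge cf_\rho(u).\tag{S.4}$$
This is trivial for $u=0$, so let $u>0$.

*The cases $\nu=1$ and $\nu=2/3$.* Write $Y_u-x_u-\rho U=\sigma(Y_0)W_u+E_1+E_2$, where
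$$E_1=\int_0^u\{b(Y_t)-b(x_t)\}\,dt,\qquad E_2=\int_0^u\{\sigma(Y_t)-\sigma(Y_0)\}\,dW_t.$$
The event $|W_u|\le\min\{\sqrt u,\delta\rho/(3L)\}$ has probability at least $cf_\rho(u)$. On it, $|\sigma(Y_0)W_u|\le\delta\rho/3$. Condition further on such a value of $W_u$, and take all norms below conditionally.

In the filtration enlarged by $W_u$, the Brownian bridge decomposition is
$$dW_t=d\widetilde W_t+\eta_t\,dt,\qquad \eta_t=\frac{W_u-W_t}{u-t},$$
where $\widetilde W$ is a Brownian motion independent of $(U,W_u)$. Stochastic integrals of bounded continuous adapted processes are unchanged by the enlargement (Protter, 2005, Chapters II and VI).

The conditional Gaussian law gives $\|\eta_t\|_2\le C(u-t)^{-1/2}$, so $\int_0^u\|\eta_t\|_2\,dt\le C\sqrt u$. Since $\sigma$ is bounded, $\|\int_0^t\sigma(Y)\,dW\|_2\le C\sqrt u$ for $t\le u$. Gronwall's inequality then yields
$$\|Y_t-x_t\|_2\le C(\rho+\sqrt u),\qquad \|Y_t-Y_0\|_2\le CS\sqrt u.$$
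The Itô isometry and the Cauchy–Schwarz inequality give
$$\|E_1\|_1\le Cu(\rho+\sqrt u),\qquad \|E_2\|_1\le CS\sqrt u\Big(\sqrt u+\int_0^u\|\eta_t\|_2\,dt\Big)\le CSu.$$
When $\nu=2/3$, the coefficient $\sigma$ is constant and $E_2=0$. In both cases, therefore, $\|E_1+E_2\|_1\le Cc_0\rho$.

Choose $c_0$ to make this at most $\delta\rho/6$. By Markov's inequality, $|E_1+E_2|\le\delta\rho/3$ with conditional probability at least $1/2$. This proves (S.4).

*The case $\nu=0$.* We may assume that $\sigma\ge0$. The bridge $W_t-(t/u)W_u$ is independent of $W_u$. It stays in $[-\sqrt u,\sqrt u]$ with a fixed positive probability. Condition on such a bridge, and let $\Psi(v)$ be the value of $Y_u-x_u-\rho U$ when $W_u=v$.

Subtracting the equations for $v\ne v'$ gives
$$\frac{\Psi(v)-\Psi(v')}{v-v'}=\frac\sigma u\int_0^u\exp\Big(\int_t^ua_{t'}\,dt'\Big)dt\in[\sigma e^{-L},\sigma e^L],$$
where $a_t$ is a difference quotient of $b$. For small $c_0$, Gronwall's inequality also gives
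$$|\Psi(0)|\le Le^Lu(\rho+\sigma\sqrt u)\le\delta\rho/3+\sigma\sqrt u.$$
Hence some $v_0$ with $|v_0|\le e^L\sqrt u$ satisfies $|\Psi(v_0)|\le\delta\rho/3$. If $\sigma=0$, take $v_0=0$.

We now have $|\Psi(W_u)|\le2\delta\rho/3$ whenever $|W_u-v_0|\le\min\{\sqrt u,\delta\rho e^{-L}/(3L)\}$. This event has probability at least $cf_\rho(u)$. ∎

**Lemma 3.** *Put $p=4s+2q$ and $D_k^*=D((Y^i_{t_k})_{i\in I_k},x_{t_k})$. Then $\|D^*_k\|_p\le C\sqrt S\rho^s$ for $0\le k<N$.*

*Proof.* Let $K_j$ count the $i\in I_k$ for which $Y^i_{t_k}\in x_{t_k}+\rho B(\xi_j,\delta)$. Episode $k-l$ has age $\min(l,k)\Delta\le l\Delta$. Since $f_\rho$ is nonincreasing and $n\Delta\ge h\wedge\rho^\nu$, Lemma 2 gives
$$\mathbb EK_j\ge c\sum_{l=0}^{n-1}f_\rho(l\Delta)\mathbf 1\{l\Delta\le c_0\rho^\nu/S\}\ge cN\int_0^{c_0(h\wedge\rho^\nu)/S}f_\rho\ge\frac{cc_0}{S}\rho^{-2s}=:\mu.$$
Each $K_j$ is a sum of independent indicators. For $K=\min_jK_j$, Chernoff's inequality gives $\mathbb P(K<\mu/2)\le Je^{-\mu/8}$.

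If $K\ge\mu/2$, then $K\ge1$. Form $K$ disjoint groups, each containing one point from every ball. In each group use the coefficients (4.1), divided by $K$, and give the remaining points weight zero. These weights are feasible in (4.2), and their squares sum to at most $\Lambda^2/K$.

They reproduce polynomials of degree at most $\ell$ at $x_{t_k}$, and use only points within distance $\rho$ of it. Taylor's theorem therefore gives $D_k^*\le C\rho^s+\Lambda K^{-1/2}$.

In every case, putting all weight on the newly started episode $k$ gives $D_k^*\le2$. Thus
$$\|D_k^*\|_p\le C\big(\rho^s+\mu^{-1/2}+e^{-\mu/(8p)}\big)\le C\sqrt S\rho^s.\qquad∎$$

**Proof of (i).** Put
$$e_k=\hat x_k-x_{t_k},\qquad \epsilon_k=\Big\|\max_{j\le k}|e_j|\Big\|_p,\qquad D_k=D((X^i_{t_k})_{i\in I_k},\hat x_k).$$
The weights are bounded, so all moments below are finite by induction.

*Step 1: comparison with the ideal episodes.* We claim that
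$$\Big\|\max_{i\in I_k}|X^i_{t_k}-Y^i_{t_k}|\Big\|_p\le C\epsilon_k.\tag{S.5}$$
If $\sigma$ is constant, the noises cancel. Then $|X^i_{t_k}-Y^i_{t_k}|\le e^L|e_{i^+}|$ pathwise, which proves the claim.

Otherwise $\nu=1$, and every episode in $I_k$ has age at most $(n-1)\Delta\le\rho$. The Burkholder–Davis–Gundy (BDG) and Gronwall inequalities give $\|X^i_t-Y^i_t\|_p\le C\|e_{i^+}\|_p$. Substituting this in the equation for the difference gives
$$\|X^i_{t_k}-Y^i_{t_k}-e_{i^+}\|_p\le C\sqrt\rho\,\epsilon_k.$$
The left side of (S.5) is consequently at most $(1+Cn^{1/p}\sqrt\rho)\epsilon_k$.

Now $f_\rho\ge\rho^q$ on $[0,1]$, and $(n-1)\Delta\le h\wedge\rho^\nu$. Equation (3.1) thus implies $(n-1)\rho^q\le\rho^{-2s}$. Hence $n\le2\rho^{-p/2}$, which proves (S.5).

Combining (4.3), (S.5) and Lemma 3, we obtain
$$\|D_k\|_p\le C(S\rho^s+\epsilon_k).\tag{S.6}$$

*Step 2: the drift error.* We have $e_k=\sum_{j<k}\int_{t_j}^{t_{j+1}}H_j(t)\,dt+M_k$, where
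$$H_j(t)=\sum_{i\in I_j}w_{j,i}b(X^i_t)-b(x_t),\qquad M_k=\sum_{j<k}\sum_{i\in I_j}w_{j,i}\int_{t_j}^{t_{j+1}}\sigma(X^i_t)\,dW^i_t.$$
By (4.2), for $t\in[t_j,t_{j+1}]$,
$$|H_j(t)|\le L\sum_i|w_{j,i}|\,|X^i_t-X^i_{t_j}|+LD_j+L|e_j|+CS\Delta.\tag{S.7}$$
Given $\mathcal F_{t_j}$, the $L^p$ norm of $X^i_t-X^i_{t_j}$ is at most
$$C\big(\sqrt\Delta+\Delta|b(X^i_{t_j})|\big)\le C\big(S\sqrt\Delta+\Delta|X^i_{t_j}-x_{t_j}|\big).$$
Also $\|X^i_{t_j}-x_{t_j}\|_p\le C(1+\epsilon_j)$ for each $i$, by the BDG and Gronwall inequalities.

The weights are $\mathcal F_{t_j}$-measurable, and their absolute values sum to at most $\Lambda$. Conditional Minkowski therefore bounds the $L^p$ norm of the sum in (S.7) by
$$C\{S\sqrt\Delta+\Delta n^{1/p}(1+\epsilon_j)\}\le C(S\sqrt\Delta+\epsilon_j),$$
where we used $n\le N$ and $p\ge2$. Since $\sqrt\Delta\le m^{-1/2}\le\rho^s$, (S.6) and (S.7) give
$$\|H_j(t)\|_p\le C(S\rho^s+\epsilon_j).\tag{S.8}$$

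*Step 3: the martingale error.* The sequence $M_k$ samples a continuous martingale. The $W^i$ are independent, so the trace of its quadratic variation at $t_k$ is at most
$$C\Delta\sum_{j<k}\sum_iw_{j,i}^2\le C\Delta\sum_{j<k}D_j^2.$$
The BDG and Minkowski inequalities give $\|\max_{j\le k}|M_j|\|_p^2\le C\Delta\sum_{j<k}\|D_j\|_p^2$. Together with (S.6) and (S.8), this yields
$$\epsilon_k^2\le CS^2\rho^{2s}+C\Delta\sum_{j<k}\epsilon_j^2.$$
The discrete Gronwall inequality gives $\epsilon_N\le CS\rho^s$. Passing from the grid to $[0,1]$ adds at most $CS\Delta$. This proves (i).

**Proof of (ii).** Theorem 1 is the lower bound. For the upper bound we may assume that $m\le N$. Run Table 2 with parameters $(\lceil m/2\rceil,\lceil N/2\rceil)$. This uses at most $N$ episodes and time at most $m$. Now apply (i) and (3.3).

**Proof of (iii).** In every class, $\min(h,\rho^2)\le G(\rho,h)\le\min(h,2\rho\sqrt h)$. Substituting in (3.1) gives
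$$c\max\{1,(mh^s)^{1/(2s+1)}\}\le m\rho_*^{2s}\le\max\{1,(mh^s)^{1/(s+1)}\}.$$
The assertion follows from (ii). ∎

### S5. Proof of Theorem 4

We may assume that $m\le N$. Put $\rho=\rho_*(m,N)$. To the interval $[j,j+1]$, $j\ge0$, allocate the budgets
$$m_j=\Big\lfloor\frac m{2(j+1)^2}\Big\rfloor,\qquad N_j=\Big\lfloor\frac N{2(j+1)^2}\Big\rfloor.$$
Their sums are at most $m$ and $N$. If $m_j\ge1$, continue the estimate from $\hat x(j)$ with the $(m_j,N_j)$-procedure constructed in the proof of Theorem 3(ii). If $m_j=0$, keep the estimate constant.

Compare the estimate on $[j,j+1]$ with the ODE solution started at $\hat x(j)$. Given the past, their maximal distance has $L^2$ norm at most
$$C(j+1)\rho^s\{1+|b(\hat x(j))|\}.$$
For $m_j\ge1$, this follows from Theorem 3(i) and (3.3). For $m_j=0$, it follows from $1\le2(j+1)^2/m\le2(j+1)^2\rho^{2s}$.

Put $a_0=0$ and
$$a_j=\Big\|1\wedge\sup_{j-1\le t\le j}|\hat x(t)-x_t|\Big\|_2,\qquad j\ge1.$$
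On the event $|\hat x(j)-x_j|\le1$, we have $1+|b(\hat x(j))|\le Ce^{Lj}$. Off this event, the truncated error already equals one. Over unit time, the distance between two ODE solutions grows by at most a factor $e^L$. Therefore
$$a_{j+1}\le e^La_j+C(j+1)e^{Lj}\rho^s,$$
and so $a_j\le Cj^2e^{Lj}\rho^s$.

Finally, set $\hat V=\int_0^\infty e^{-\beta t}r(\hat x(t))\,dt$. Since $\beta>L$,
$$\|\hat V-V\|_2\le2\sum_{j\ge0}e^{-\beta j}a_{j+1}\le C\rho^s.\qquad∎$$

## References

Chang, X., Hu, Q., and Mostajeran, C. (2026). Sampling design and confidence tubes for integral curves on Riemannian manifolds. *arXiv:2611.00771*.

Comte, F. and Genon-Catalot, V. (2020). Nonparametric drift estimation for i.i.d. paths of stochastic differential equations. *Annals of Statistics*, 48:3336–3365.

Dalalyan, A. and Reiß, M. (2007). Asymptotic statistical equivalence for ergodic diffusions: the multidimensional case. *Probability Theory and Related Fields*, 137:25–47.

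Delattre, S., Gloter, A., and Yoshida, N. (2020). Rate of estimation for the stationary distribution of stochastic damping Hamiltonian systems with continuous observations. *arXiv:2001.10423*.

Donoho, D. L. (1994). Statistical estimation and optimal recovery. *Annals of Statistics*, 22:238–270.

Doya, K. (2000). Reinforcement learning in continuous time and space. *Neural Computation*, 12:219–245.

Jia, Y. and Zhou, X. Y. (2022). Policy evaluation and temporal-difference learning in continuous time and space: a martingale approach. *Journal of Machine Learning Research*, 23:1–55.

Jiang, C., Hu, B., Wang, Y., and Wu, S. Reinforcement learning via nonparametric smoothing in a continuous-time stochastic setting with noisy data. *Statistica Sinica*, preprint SS-2022-0407, doi:10.5705/ss.202022.0407.

Koltchinskii, V., Sakhanenko, L., and Cai, S. (2007). Integral curves of noisy vector fields and statistical problems in diffusion tensor imaging: nonparametric kernel estimation and hypotheses testing. *Annals of Statistics*, 35:1576–1607.

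Mhammedi, Z., Foster, D. J., and Rakhlin, A. (2024). The power of resets in online reinforcement learning. *Advances in Neural Information Processing Systems*, 37.

Protter, P. E. (2005). *Stochastic Integration and Differential Equations*. Springer, second edition.

Sacks, J. and Ylvisaker, D. (1978). Linear estimation for approximately linear models. *Annals of Statistics*, 6:1122–1137.

Schötz, C. and Siebel, M. (2024). Lower bounds for nonparametric estimation of ordinary differential equations. *arXiv:2407.14993*.

Tsybakov, A. B. (2009). *Introduction to Nonparametric Estimation*. Springer.

Zhao, Y., Liu, Y., and Hoffmann, M. (2025). Drift estimation for diffusion processes using neural networks based on discretely observed independent paths. *arXiv:2511.11161*.
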